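\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\uM}{\underline M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovering Multiple Clusters via Semidefinite Programming:\\
Exact Error Probability and the Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Wu and Xu, and then Perry and Wein, proved that semidefinite programming (SDP) recovers a fixed number of clusters when the degrees are logarithmic and the parameters lie strictly above the information-theoretic threshold. We determine how often the same programs fail. For any fixed number $r$ of clusters of arbitrary linear sizes, and edge distributions with bounded likelihood ratio, we prove the following.
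(1) The SDP succeeds with high probability if and only if some estimator does. This holds at every edge density and includes the threshold itself.
(2) If $r=2$, or in the assortative block model with vanishing edge density, the penalized SDP is tight essentially when the log-likelihood margin of every vertex exceeds an explicit constant. This gives its failure probability up to a factor $1+o(1)$, inside and above the critical window, except at lattice values of that constant.
(3) In the same models, with equal or well-separated cluster sizes, tightness of the size-constrained SDP in the window is decided by a minimum-weight cycle among the clusters.
In the censored block model the SDP fails at most $e+o(1)$ times as often as maximum likelihood, and the constant $e$ is best possible.
\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), $n$ vertices are divided into $r$ hidden clusters. Two vertices are joined with probability $p$ if they share a cluster and with probability $q$ if they do not. Exact recovery asks for the entire partition. We study the standard semidefinite programming (SDP) relaxations of the maximum likelihood (ML) estimator. A program \emph{succeeds} if the matrix of the true partition is its unique optimizer, and \emph{fails} otherwise. No rounding or cleanup is allowed.

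Take $p=a\log n/n$ and $q=b\log n/n$ with $a>b>0$ fixed. The case of two equal clusters was settled in \cite{ABH,HWX1,Ban}. Hajek, Wu and Xu \cite{HWX} then treated two unequal clusters, $r$ equal clusters, and the censored block model. In each case they found an exponent $\eta$ such that the SDP succeeds with probability $1-n^{-\Omega(1)}$ if $\eta>1$, while every estimator fails if $\eta<1$. For $r$ equal clusters, $\eta=(\sqrt a-\sqrt b)^2/r$. Perry and Wein \cite{PW} extended this to $r$ clusters of unequal sizes.

These theorems do not cover $\eta=1+o(1)$, where the transition occurs, and they do not determine the error probability when $\eta>1$. In particular, they cannot tell the relaxation apart from ML. We sharpen them as follows, for any fixed $r$.
\begin{itemize}
\item \emph{A necessary and sufficient condition.} There is an explicit quantity $\Lambda$ such that the SDP succeeds with high probability if $\Lambda\to0$, and no estimator does otherwise (Theorems~\ref{thm:suff} and~\ref{thm:conv}). The degrees need not be logarithmic. When they are, the condition is $(\eta-1)\log n+\frac12\log\log n\to\infty$, which allows $\eta=1$.

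\item \emph{The exact error probability.} For the program that does not know the cluster sizes, we identify the event on which it fails and the asymptotics of its probability (Theorem~\ref{thm:exact}). For example, with $r$ equal clusters, every vertex must have more neighbors in its own cluster than in any other, by more than
\begin{equation}\label{eq:s}
s=\frac{2\sqrt{ab}+(r-2)b}{a-b}.
\end{equation}

\item \emph{The critical window for known sizes.} A size constraint lets the weakest vertices of different clusters compensate for each other. For equal clusters, the smallest leads then need to exceed $s$ only on average around each directed cycle of clusters (Theorem~\ref{thm:cycle}).

\item \emph{The cost of relaxing.} In the censored block model with noise level $\epsilon$ and $\eta>1$, the SDP and ML have asymptotically equal error probabilities if $\epsilon<(2-\sqrt2)/4$. For larger $\epsilon$ the SDP is worse by a factor that tends to $e$ as $\epsilon\to1/2$ (Theorem~\ref{thm:cbm}).
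\end{itemize}

\paragraph{Closest earlier work}
Mossel, Neeman and Sly \cite{MNS} found a necessary and sufficient condition for recovering two equal clusters at all densities, including the $\log\log n$ term. Abbe and Sandon \cite{AS} showed that the case $\eta=1$ is solvable in the general SBM. Both papers use algorithms with a cleanup stage.

Guo, Fang and Lu \cite{GFL} recently found the tightness boundary of the SDP for $\Theta(\log n)$ equal clusters, following \cite{ABKK,HWX2}. They use a Schur complement on the vertices of small margin, and a matching primal construction, to obtain a correction of order $\log n$ to the margin. The same mechanism is at work here. Their result is stated at the level of exponents and leaves critical cases and prefactors open. For fixed $r$ the correction is bounded and does not affect exponents, so we have to compute it within $o(1)$, outside an event that is negligible compared with the error probability itself.

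\paragraph{Further literature and borrowed ideas}
Our dual certificate has the form introduced by Perry and Wein \cite{PW}, with rank-one off-diagonal blocks. We choose its diagonal so that no slack is wasted on the vertices of small margin or on their neighbors. Disproving tightness by perturbing the true solution appears in \cite{HWX2}. Campbell, Luh and O'Rourke \cite{CLO1,CLO2} showed that the largest eigenvalue of a dense random Laplacian and its largest diagonal entry have different Gumbel centerings. The factor $e$ that we find for two clusters is the counterpart of their shift. Fei and Chen \cite{FC} obtained the optimal exponent of the misclassification rate of the SDP in binary models. Our tail estimates use the change of measure of Bahadur and Ranga Rao \cite{BR}.

\paragraph{Notation}
We write $\bI$, $\bJ$ and $\one$ for the identity, the all-one matrix and the all-one vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The submatrix of $X$ with rows in $L$ and columns in $T$ is $X_{L,T}$. The number of neighbors of $i$ in a set $T$ is $e(i,T)$. The positive constants $c,C$ do not depend on $n$ and may change between lines. We write $x\asymp y$ if $c\le x/y\le C$, and $x\sim y$ if $x/y\to1$.

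\section{Recovery threshold for multiple clusters}\label{sec:threshold}

One model covers all our cases. Fix $r\ge2$, $\rho>0$ and $B<\infty$. The clusters $C_1,\dots,C_r$ partition $[n]$ and have sizes $K_1\ge\dots\ge K_r\ge\rho n$. Let $\xi_k$ be the indicator vector of $C_k$, and let $k(i)$ be the cluster of $i$. The observations $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P$ if $k(i)=k(j)$ and law $Q$ otherwise. The sizes and the two laws may depend on $n$. Put
\[
\omega=\log\frac{dP}{dQ},\qquad \alpha=D(P\|Q),\qquad \beta=D(Q\|P),\qquad N=n(\alpha+\beta).
\]
Throughout the paper we assume
\begin{equation}\label{eq:standing}
|\omega|\le B\qquad\text{and}\qquad N\to\infty .
\end{equation}
The SBM is the case $P=\mathrm{Bern}(p)$, $Q=\mathrm{Bern}(q)$, in which
\[
\omega(A_{ij})=wA_{ij}-w_0,\qquad w=\log\frac{p(1-q)}{q(1-p)},\qquad w_0=\log\frac{1-q}{1-p}.
\]
By the \emph{logarithmic SBM} we mean $p=a_n\log n/n$ and $q=b_n\log n/n$, where $a_n\to a$, $b_n\to b$ and $a>b>0$.

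Let $W_{ij}=\omega(A_{ij})$ for $i\ne j$, and $W_{ii}=0$. Up to a constant, the log-likelihood of a partition is the sum of $W_{ij}$ over the pairs $i<j$ in a common part. Encode a partition with at most $r$ parts by the matrix $Y$ with entries $1$ within parts and $-1/(r-1)$ across parts, and let $Y^*$ encode the true one. ML maximizes $\ip WY$ over these matrices. They all lie in the set of Frieze and Jerrum \cite{FJ},
\[
\cY=\{Y\succeq0:\ Y_{ii}=1,\ Y_{ij}\ge-1/(r-1)\text{ for all }i,j\}.
\]
The relaxations for unknown and for known cluster sizes are, respectively,
\begin{align}
&\max\{\ip WY:\ Y\in\cY\},\label{eq:U}\\
&\max\{\ip WY:\ Y\in\cY,\ \ip\bJ Y=\ip\bJ{Y^*}\}.\label{eq:K}
\end{align}
In the SBM with $p>q$ these are Programs 5 and 4 of \cite{PW}. In that case $W$ may be replaced by $A$ in \eqref{eq:K}, which then requires no knowledge of $p$ and $q$. For $r=2$ and for equal sizes, \eqref{eq:K} is the program of Theorem 1 and of Theorem 4 in \cite{HWX}, respectively.

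For $i\in C_k$ and $l\ne k$, the \emph{margin} of $i$ against $C_l$ is
\[
M_{il}=\sum_{j\in C_k}W_{ij}-\sum_{j\in C_l}W_{ij}.
\]
It is the log-likelihood lost by moving $i$ to $C_l$. Let $\psi(t)=\log\EE_Qe^{t\omega}$, and define
\begin{equation}\label{eq:I}
I_{kl}=-\min_{0\le t\le1}\big\{(K_k-1)\psi(1-t)+K_l\psi(t)\big\},\qquad
I=\min_{k\ne l}I_{kl},\qquad \Lambda=\frac{ne^{-I}}{\sqrt N}.
\end{equation}
The expression in braces equals $\log\EE e^{-tM_{il}}$. We denote its minimizer by $t_{kl}$.

\begin{theorem}\label{thm:suff}
If $\Lambda\to0$, then both \eqref{eq:U} and \eqref{eq:K} succeed with probability tending to one.
\end{theorem}

The converse allows the estimator to know all the parameters.

\begin{theorem}\label{thm:conv}
Let the partition be uniform among those with sizes $K_1,\dots,K_r$. Along any subsequence on which $\Lambda$ is bounded away from zero, every estimator $\widehat Y$ satisfies
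\[
\PP\{\widehat Y\ne Y^*\}\ge(1-e^{-c\Lambda})^2-o(1).
\]
\end{theorem}

\begin{corollary}\label{cor:log}
In the logarithmic SBM, let $f_n(t)=ta_n+(1-t)b_n-a_n^tb_n^{1-t}$ and
\[
\eta_n=\frac1n\max_{0\le t\le1}\{K_{r-1}f_n(1-t)+K_rf_n(t)\}.
\]
If $(\eta_n-1)\log n+\frac12\log\log n\to\infty$, then both programs succeed with probability tending to one. Otherwise no estimator does.
\end{corollary}

Here $\eta_n$ is the Chernoff--Hellinger divergence of \cite{AS}, which agrees with the exponents of \cite{HWX}; see \cite[Section 3]{PW}.

\section{Error probability for multiple clusters}\label{sec:error}

In this section we assume $N=O(\log n)$, which is equivalent to $\Lambda\ge n^{-O(1)}$. This covers the logarithmic SBM, and it covers the critical window $\Lambda\asymp1$ at every density. The exact constants are obtained under the following hypothesis:
\begin{equation}\tag{H}\label{eq:H}
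\text{either } r=2,\text{ or the model is the SBM with } q<p=o(1).
\end{equation}
Let $P_t$ be the law with density $e^{t\omega-\psi(t)}$ with respect to $Q$. For $k\ne l$ and $m\in[r]$, put
\[
v_{klm}=K_m\,\EE_{P_t}\omega^2,\qquad\text{where }
t=\begin{cases}1-t_{kl}&m=k,\\ t_{kl}&m=l,\\ 0&\text{otherwise,}\end{cases}
\]
and define
\begin{equation}\label{eq:kappa}
\mu_m=\alpha K_m+\beta\min_{m'\ne m}K_{m'},\qquad
\kappa_{kl}=\sum_{m=1}^r\frac{v_{klm}}{\mu_m}.
\end{equation}
A typical vertex of $C_m$ has smallest margin close to $\mu_m$. A vertex $i\in C_k$ with $M_{il}$ near zero has $\sum_{j\in C_m}W_{ij}^2$ close to $v_{klm}$. Both quantities are of order $N$, so $\kappa_{kl}\asymp1$. Informally, the relaxation can move $i$ a little towards $C_l$ and let the other vertices follow it in an extra dimension. The move costs $M_{il}$ and the response gains $\kappa_{kl}$.

We write $\uM_{kl}=\min_{i\in C_k}M_{il}$, and $F_{kl}(x)=\PP\{M_{il}\le x\}$ for $i\in C_k$.

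\subsection{Unknown cluster sizes}

\begin{theorem}\label{thm:exact}
Suppose $N=O(\log n)$.
\begin{enumerate}
\item[(i)] The failure probabilities of \eqref{eq:U} and of ML over partitions with at most $r$ parts are both of order $\min\{\Lambda,1\}$.
\item[(ii)] Assume \eqref{eq:H} and fix $\delta>0$. Outside an event of probability $o(\min\{\Lambda,1\})$, program \eqref{eq:U} succeeds if $\uM_{kl}>\kappa_{kl}+\delta$ for all $k\ne l$, and $Y^*$ is not optimal if $\uM_{kl}\le\kappa_{kl}-\delta$ for some $k\neq l$. Moreover, with $\lambda(x)=\sum_{k\ne l}K_kF_{kl}(\kappa_{kl}+x)$,
\[
(1-o(1))\big(1-e^{-\lambda(-\delta)}\big)\le\PP\{\eqref{eq:U}\text{ fails}\}\le(1+o(1))\big(1-e^{-\lambda(\delta)}\big).
\]
\end{enumerate}
\end{theorem}

The function $\lambda$ is explicit. In the logarithmic SBM, $M_{il}$ takes values in a translate of $w\mathbb Z$. Let $[x]$ be the largest point of this lattice that is at most $x$. Lemma~\ref{lem:tail} shows that for bounded $x$ and $t=t_{kl}$,
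\begin{equation}\label{eq:local}
F_{kl}(x)\sim\frac{w\,e^{-I_{kl}+t[x]}}{(1-e^{-tw})\sqrt{2\pi}\,\sigma_{kl}},
\qquad \sigma_{kl}^2=(K_k-1)\psi''(1-t)+K_l\psi''(t).
\end{equation}
Thus the two bounds in Theorem~\ref{thm:exact} match, for arbitrary cluster sizes, whenever each $\kappa_{kl}$ stays away from its lattice. For equal sizes the answer simplifies.

\begin{corollary}\label{cor:equal}
Consider the SBM with $r$ equal clusters. In each of the following cases, $\PP\{\eqref{eq:U}\text{ fails}\}\sim1-e^{-\lambda}$.
\begin{enumerate}
\item[(a)] The model is logarithmic, the number $s$ in \eqref{eq:s} is not an integer, and
\[
\lambda=\frac{(r-1)\sqrt r\,(a/b)^{\lfloor s\rfloor/2}}{2\sqrt\pi\,(ab)^{1/4}\,(1-\sqrt{b/a})}\cdot
\frac{n^{1-(\sqrt{a_n}-\sqrt{b_n})^2/r}}{\sqrt{\log n}}.
\]
\item[(b)] Hypothesis \eqref{eq:H} holds, $N=O(\log n)$, $nq(1-q)/\log n\to\infty$, and
\[
\lambda=(r-1)\sqrt{r/\pi}\;e^{r/2}\Lambda.
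\]
\end{enumerate}
\end{corollary}

\subsection{Known cluster sizes}

We treat two situations. If all sizes are equal, let $\cK=[r]$. If the sizes are \emph{separated}, meaning that $K_k-K_{k+1}\ge\rho n$ for all $k<r$, let $\cK=\{r-1,r\}$. Give the arc $(k,l)$ of the complete directed graph on $\cK$ the weight $\uM_{kl}-\kappa_{kl}$. Let $\Xi$ be the least total weight of a simple directed cycle, with cycles of length two included.

\begin{theorem}\label{thm:cycle}
Assume \eqref{eq:H}, $\Lambda\asymp1$, and equal or separated sizes. Fix $\delta>0$. With probability tending to one, \eqref{eq:K} succeeds if $\Xi>\delta$, and $Y^*$ is not optimal for \eqref{eq:K} if $\Xi<-\delta$. The variables $\uM_{kl}$, for distinct $k,l\in\cK$, are bounded in probability. They are asymptotically independent: for bounded $x_{kl}$,
\[
\PP\{\uM_{kl}>x_{kl}\text{ for all distinct }k,l\in\cK\}=\prod_{k\ne l\in\cK}e^{-K_kF_{kl}(x_{kl})}+o(1).
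\]
\end{theorem}

\begin{remark}
Consider the logarithmic SBM with equal clusters and $\Lambda\asymp1$, and suppose that none of $2s,\dots,rs$ is an integer. Up to an event of probability $o(1)$, the program of \cite[Theorem 4]{HWX} succeeds exactly when the numbers $\min_{i\in C_k}\{e(i,C_k)-e(i,C_l)\}$ have average greater than $s$ around every directed cycle.

In case (b) of Corollary~\ref{cor:equal}, suppose $\lambda\to\lambda_*\in(0,\infty)$, and put independent standard exponential variables on the arcs. By Theorem~\ref{thm:cycle} and Lemma~\ref{lem:tail}(c), the success probability of \eqref{eq:K} tends to the probability that their geometric mean around every directed cycle exceeds $\lambda_*/(r(r-1))$.
\end{remark}

\section{Binary censored block model}\label{sec:cbm}

Let $\sigma^*\in\{\pm1\}^n$ and fix $\epsilon\in(0,1/2)$. Each pair is observed with probability $p=a_n\log n/n$, where $a_n\to a>0$. An observed pair has $A_{ij}=\sigma_i^*\sigma_j^*$ with probability $1-\epsilon$, and the opposite sign otherwise. An unobserved pair has $A_{ij}=0$. This is our model with $r=2$ and $W=wA$, where now $w=\log\frac{1-\epsilon}\epsilon$. Program \eqref{eq:U} is the one in \cite[Theorem 6]{HWX}. In this section, put
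\begin{gather*}
\eta_n=a_n(\sqrt{1-\epsilon}-\sqrt\epsilon)^2,\qquad
s=\frac{2\sqrt{\epsilon(1-\epsilon)}}{1-2\epsilon},\qquad
R(\epsilon)=\Big(\frac{1-\epsilon}\epsilon\Big)^{\lfloor s\rfloor/2},\\
\lambda_0=\frac{n^{1-\eta_n}}{(1-e^{-w/2})\big(4\pi a\sqrt{\epsilon(1-\epsilon)}\log n\big)^{1/2}}.
\end{gather*}
As for the SDP, a tie counts as a failure of ML.

\begin{theorem}\label{thm:cbm}
For every $\sigma^*$,
\[
\PP\{\text{SDP fails}\}\le(R(\epsilon)+o(1))\,\PP\{\text{ML fails}\}.
\]
If $s$ is not an integer, then $\PP\{\text{SDP fails}\}\sim1-e^{-R(\epsilon)\lambda_0}$. If in addition $\lim\eta_n>1$, then the ratio of the two failure probabilities tends to $R(\epsilon)$.
\end{theorem}

Since $s=1/\sinh(w/2)$, we have $R(\epsilon)\le\exp\big(\frac{w/2}{\sinh(w/2)}\big)<e$, and $R(\epsilon)\to e$ as $\epsilon\to1/2$. Also, $R(\epsilon)=1$ exactly when $\epsilon<(2-\sqrt2)/4$.

\section{Conclusions}

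For a fixed number of clusters, the SDP recovers the partition with high probability whenever this is possible at all. The relaxation does have a cost, which is a constant $\kappa_{kl}$ in the margin of each vertex. With unknown sizes, this becomes a constant factor in the error probability.

Some cases are not settled here. Assumption \eqref{eq:standing} excludes $q/p\to0$. For $r\ge3$ and edge probabilities of constant order, we obtain the threshold and the order of the error probability, but not its constant. When $\kappa_{kl}$ falls on a lattice point, our two bounds can differ by a constant factor. For known sizes, we determine the limiting behavior only inside the window.

\section{Proofs}

We pass to subsequences freely. Thus we may assume that each of $\Lambda$ and $N/\log n$ either is bounded or tends to infinity.

\subsection{Tail estimates for the margins}

For $i\in C_k$ and $l\ne k$, write $t=t_{kl}$ and define the tilted law of row $i$ by $d\widetilde\PP=e^{I_{kl}-tM_{il}}d\PP$. Under $\widetilde\PP$ the entries of the row are independent. Their law is $P_{1-t}$ on $C_k$, $P_t$ on $C_l$, and $Q$ elsewhere. For $x\ge0$ and any function $Z\ge0$ of the row,
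\begin{equation}\label{eq:tilt}
\EE[Z;\,M_{il}\le x]\le e^{-I_{kl}+x}\,\widetilde\EE Z.
\end{equation}

\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item[(a)] Uniformly in $t\in[0,1]$, we have $\alpha\asymp\beta\asymp\EE_{P_t}\omega^2\asymp N/n$. Also $I_{kl}\asymp N$, and both $I_{r-1,r}$ and $I_{r,r-1}$ equal $I+O(N/n)$.
\item[(b)] Let $N=O(\log n)$. Then $\psi''\asymp N/n$ on $[0,1]$ and $t_{kl}\in[c,1-c]$. Moreover,
\[
F_{kl}(x)\le Ce^{-I_{kl}+t_{kl}x}/\sqrt N\quad\text{for all }x,
\]
and the reverse bound, with $c$ in place of $C$, holds for $|x|\le\sqrt N$.
\item[(c)] For bounded $x$, formula \eqref{eq:local} holds in the logarithmic SBM and in the model of Section~\ref{sec:cbm}. If instead $N=O(\log n)$ and $\|\omega\|_\infty\to0$, then
$F_{kl}(x)\sim e^{-I_{kl}+t_{kl}x}/(t_{kl}\sqrt{2\pi}\,\sigma_{kl})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
\alpha=\EE_Q[\omega e^\omega-e^\omega+1],\qquad \beta=\EE_Q[e^\omega-1-\omega],\qquad
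-\psi(\tfrac12)\ge\tfrac12\EE_Q(e^{\omega/2}-1)^2.
\]
Each integrand is of order $\omega^2$, and $dP_t/dQ\in[e^{-2B},e^{2B}]$. The function $\psi$ is convex, with $\psi(0)=\psi(1)=0$, $\psi'(0)=-\beta$ and $\psi'(1)=\alpha$. Hence $-N/n\le\psi\le0$ and $|\psi'|\le N/n$ on $[0,1]$. This gives the stated orders. Replacing $K_k-1$ by $K_k$ changes $I_{kl}$ by at most $N/n$. The resulting expression is symmetric and nondecreasing in $K_k,K_l$, so the two smallest clusters minimize it.

(b) Since $N/n\to0$, we have $\psi''(t)=\EE_{P_t}\omega^2-\psi'(t)^2\asymp N/n$. The function minimized in \eqref{eq:I} has derivative at most $-cN$ at $0$ and at least $cN$ at $1$, and its second derivative is of order $N$. So $t=t_{kl}\in[c,1-c]$. Under $\widetilde\PP$, the margin therefore has mean zero and variance $\sigma_{kl}^2\asymp N$. By the Berry--Esseen theorem, its distribution function is within $C\|\omega\|_\infty/\sigma_{kl}$ of the corresponding Gaussian one. Thus each unit interval has $\widetilde\PP$-probability at most $C/\sqrt N$. For a large constant $C'$ and $|x|\le\sqrt N$, the interval $[x-C',x]$ has probability at least $c/\sqrt N$. Both bounds now follow from
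\begin{equation}\label{eq:F}
e^{I_{kl}}F_{kl}(x)=\widetilde\EE[e^{tM_{il}};\,M_{il}\le x]=\int_{-\infty}^xte^{ty}\,\widetilde\PP\{y<M_{il}\le x\}\,dy.
\end{equation}

(c) In the two lattice models, Poisson approximation shows that under $\widetilde\PP$ a translate of $M_{il}/w$ is within $O(\log^2n/n)$ in total variation of a difference of independent Poisson variables with means of order $\log n$. By the local limit theorem for this difference, bounded lattice points have mass $\sim w/(\sqrt{2\pi}\sigma_{kl})$, and all points have mass $O(1/\sigma_{kl})$. Summing the geometric series in \eqref{eq:F} gives \eqref{eq:local}. If $\|\omega\|_\infty\to0$, the Berry--Esseen error is $o(1/\sigma_{kl})$, and we may use the Gaussian law in the integral in \eqref{eq:F}.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $N=O(\log n)$. For $k\ne l$, let $x_{kl}$ be either a bounded sequence or $-\infty$, and not all $-\infty$. Put $\lambda=\sum_{k\ne l}K_kF_{kl}(x_{kl})$. Then
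\[
\PP\{\uM_{kl}\le x_{kl}\text{ for some }k\ne l\}\sim1-e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\cA_i$ be the event that $M_{il}\le x_{k(i)l}$ for some $l$, and let $Z$ count the events that occur. We disregard clusters whose thresholds are all $-\infty$.

First we show $\EE Z\sim\lambda$. Let $i\in C_k$, and take distinct $l,l'\ne k$ with finite thresholds and $K_l\le K_{l'}$. Under the tilt for $(i,l)$ we have $\widetilde\EE M_{il}=0$, so
\[
\widetilde\EE M_{il'}=K_l\psi'(t_{kl})+K_{l'}\beta\ge K_l\big(\psi'(t_{kl})-\psi'(0)\big)\ge cN.
\]
By \eqref{eq:tilt} and Bernstein's inequality, both margins are below their thresholds with probability at most $Ce^{-I_{kl}-cN}=o(F_{kl}(x_{kl}))$. Hence $\PP(\cA_i)\sim\sum_lF_{kl}(x_{kl})$, as required.

Next fix $m$, and let $S$ be a set of $m$ vertices. Conditionally on the observations $A_S$ inside $S$, the events $\cA_i$, $i\in S$, are independent. Put $g_i=\PP(\cA_i\mid A_S)/\PP(\cA_i)$. Resampling $A_S$ changes a margin by at most $2Bm$, so Lemma~\ref{lem:tail}(b) gives $g_i\le C$.

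The function $g_i$ is the density of the tuple $(A_{ij})_{j\in S\setminus\{i\}}$ conditioned on $\cA_i$, relative to its unconditional law. Row $i$ contains $cn$ disjoint tuples with the same cluster memberships, and by symmetry they have the same conditional law. The conditional law of the whole row has relative entropy $\log(1/\PP(\cA_i))\le CN$ with respect to its unconditional law. Relative entropy with respect to a product measure is superadditive, so $\EE[g_i\log g_i]\le CN/n$. Pinsker's inequality gives $\EE|g_i-1|\to0$. Hence $\EE\prod_{i\in S}g_i\to1$, uniformly in $S$.

It follows that the $m$th factorial moment of $Z$ is $\sim\lambda^m$. The lemma follows from Bonferroni's inequalities if $\lambda\to0$, from the method of moments if $\lambda$ has a finite positive limit, and from Chebyshev's inequality if $\lambda\to\infty$.
\end{proof}

\subsection{Vertices of small margin}

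Let $X=W-\EE W$ and $M_i=\min_{l\ne k(i)}M_{il}$. Define
\[
L=\{i:\ M_i\le N^{2/3}\},\qquad T=\{j:\ |(X\xi_m)_j|>N^{9/10}\text{ for some }m\}.
\]
By the \emph{sparse case} we mean that $r\ge3$ and \eqref{eq:H} holds. There we also put $L_0=\{i\in L:M_i\le\frac14\log(1/p)\}$. Call $A$ \emph{regular} if the following hold, where $C_1$ is a large constant.
\begin{enumerate}
\item[(R1)] $\|X\|\le C_1\sqrt N$, and $\|W\xi_m\|_\infty\le C_1N$ for all $m$.
\item[(R2)] $|L|N\le\sqrt n$ and $\|X_{L,T}\|_F\le N^{-1/10}$.
\item[(R3)] If $i\in C_k$ and $M_{il}\le N^{2/3}$, then $|\sum_{j\in C_m}X_{ij}^2-v_{klm}|\le N^{9/10}$ for all $m$.
\item[(R4)] $\sum_{i\ne i'\in L}\big(\sum_{j\in C_m}X_{ij}X_{i'j}\big)^2\le1$ for all $m$.
\item[(R5)] In the sparse case, $|L_0|\le p^{-1/2}$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
If $N=O(\log n)$ and $\Lambda=O(1)$, then $A$ is regular with probability $1-o(\Lambda)$. If $N/\log n\to\infty$, then with probability $1-o(1)$, $A$ is regular and $L$ is empty.
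\end{lemma}

\begin{proof}
In both cases $N\ge c\log n$. We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}. If a symmetric matrix $X$ has independent centered entries bounded by $b_*$, and $\max_i\sum_j\EE X_{ij}^2\le v$, then
\[
\PP\{\|X\|>C\sqrt v+x\}\le n\exp(-cx^2/b_*^2)\qquad(x\ge0),
\]
with universal $c,C$. Here $v\le CN$ and $b_*=2B$. Together with Bernstein's inequality, this shows that (R1) fails with probability at most any prescribed power of $1/n$, once $C_1$ is large.

Put $\varpi=e^{-I+N^{2/3}}$. By \eqref{eq:tilt}, $\PP\{M_i\le N^{2/3}+2B\}\le C\varpi$. If $N/\log n\to\infty$, then $n\varpi\to0$. So $L$ is empty with probability $1-o(1)$, and then (R2)--(R5) hold trivially.

Now let $N\asymp\log n$ and $\Lambda=O(1)$. Since $\Lambda\ge n^{-C}$, (R1) fails with probability $o(\Lambda)$. We will use
\[
n\varpi=\Lambda\sqrt N e^{N^{2/3}}=\Lambda n^{o(1)},\qquad n\varpi N^Ce^{-cN^{4/5}}=o(\Lambda).
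\]

For (R2), Markov's inequality gives $\PP\{|L|N>\sqrt n\}\le\Lambda n^{-1/2+o(1)}$. Given $A_{ij}$, rows $i$ and $j$ are independent. The conditional probability of $i\in L$ is at most $C\varpi$. That of $j\in T$ is at most $Ce^{-cN^{4/5}}$, by Bernstein's inequality. Hence $\EE\|X_{L,T}\|_F^2\le CnN\varpi e^{-cN^{4/5}}$, and Markov's inequality applies again.

For (R3), under the tilt for $(i,l)$ the sum $\sum_{j\in C_m}X_{ij}^2$ has bounded independent terms, mean $v_{klm}+o(1)$ and variance $O(N)$. By Bernstein's inequality and \eqref{eq:tilt}, (R3) fails with probability at most $Cn\varpi e^{-cN^{4/5}}$.

For (R4), fix $i\ne i'$ and put $Z=\sum_{j\in C_m}X_{ij}X_{i'j}$. This sum does not involve $A_{ii'}$. Replace that entry in row $i'$ by an independent copy. The two rows become independent, and the margins change by at most $2B$. For each choice of $l,l'$, tilt both rows. Under the tilts, all entries of $X$ in these rows have mean and second moment $O(N/n)$, so $Z$ has second moment $O(N^2/n)$. Thus $\EE[Z^2;\,i,i'\in L]\le C\varpi^2N^2/n$. The sum in (R4) therefore has mean at most $\Lambda^2n^{-1+o(1)}=o(\Lambda)$.

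For (R5), Lemma~\ref{lem:tail}(b) gives $\EE|L_0|\le C\Lambda p^{-1/4}$. So it fails with probability at most $C\Lambda p^{1/4}$.
\end{proof}

We record some consequences of regularity. Since $\sum_m\|X\xi_m\|^2\le C_1^2nN$,
\begin{equation}\label{eq:T}
|T|\le CnN^{-4/5}.
\end{equation}
For $j\notin T$ we have $M_j=\mu_{k(j)}+O(N^{9/10})$, so $L\subset T$ for large $n$. In the sparse case, $w\asymp(p-q)/p$ and $N=n(p-q)w$. Also $\deg(i)\,w^2(1-p)^2\le\sum_jX_{ij}^2\le\|X\|^2$. Therefore
\begin{equation}\label{eq:sparse}
N\asymp npw^2,\qquad \deg(i)\le Cnp\quad\text{for all }i.
\end{equation}

Finally, let
\[
E=\mathrm{span}\{\xi_1,\dots,\xi_r\},\qquad V=\Big\{\sum_kc_k\xi_k:\ \sum_kc_k=0\Big\}.
\]
The range of $Y^*$ is $V$. Call a matrix \emph{block-constant} if it is constant on each $C_k\times C_l$. The matrix $\EE W+\alpha\bI$ is block-constant, with entries $\alpha$ on the diagonal blocks and $-\beta$ elsewhere. In Lemmas~\ref{lem:dual} and~\ref{lem:primal}, all error terms are uniform over regular $A$.

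\subsection{Proofs for Section~\ref{sec:threshold}: Recovery threshold}

Put
\[
\nu_m=\alpha K_m+\beta K_{r-1}K_r/K_m,\qquad \bar\kappa_{kl}=\sum_mv_{klm}/\nu_m.
\]
Then $cN\le\nu_m\le\mu_m$ and $\bar\kappa_{kl}=O(1)$. If $r=2$, then $\nu_m=\mu_m$. The next lemma gives the dual certificate. The perturbation $H$ is needed only for Theorem~\ref{thm:cycle}.

\begin{lemma}\label{lem:dual}
Fix $\delta,C_2>0$, and let $n$ be large and $A$ regular. Let $H$ be symmetric and block-constant, with $|H_{ij}|\le C_2/n$. Put $W'=W+H$ and $M'_{il}=(W'(\xi_{k(i)}-\xi_l))_i$. If
\[
M'_{il}\ge\bar\kappa_{k(i)l}+\delta\qquad\text{for all $i$ and all }l\ne k(i),
\]
then $Y^*$ is the unique maximizer of $\ip{W'}Y$ over $\cY$. Under \eqref{eq:H}, the same holds with $\kappa$ in place of $\bar\kappa$.
\end{lemma}

\begin{proof}
\textbf{Construction of the certificate.}
Let $U\supset T$ be a set of size $o(n)$, to be chosen below. Put
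\[
\theta=(N^{-1/10}+|U|/n)^{1/2}=o(1),\qquad \gamma=\beta K_{r-1}K_r-\theta nN\asymp nN.
\]
For $j\in U$, set $d_j=\min_lM'_{jl}$. On $C_k\setminus U$, let $d_j$ be the constant for which the vector $g$ with entries $g_j=d_j-(W'\xi_{k(j)})_j$ satisfies $\xi_k^\top g=\gamma$. By (R1),
\[
\xi_k^\top W'\xi_k=\alpha K_k^2+O(n\sqrt N),\qquad \xi_k^\top W'\xi_l=-\beta K_kK_l+O(n\sqrt N)\quad(k\ne l).
\]
Also $\sum_{j\in U}|d_j|=O(\theta^2nN)$. Hence
\begin{equation}\label{eq:d}
d_j=\nu_k-\theta Nn/K_k+O(\theta^2N)\qquad(j\in C_k\setminus U).
\end{equation}
For these $j$ we have $M'_{jl}\ge\mu_k-O(\theta^2N)\ge d_j$. So for $k\neq l$ the vector $g^{kl}$, with entries $M'_{jl}-d_j$ on $C_k$ and zero elsewhere, is nonnegative. Its entries sum to
\[
\tau_{kl}=-\xi_k^\top W'\xi_l-\gamma=\tau_{lk}\ge\theta nN/2.
\]
Define
\[
D=\mathrm{diag}(d_j),\qquad \Gamma=\sum_{k\ne l}\frac{g^{kl}(g^{lk})^\top}{\tau_{kl}},\qquad S=D-W'-\Gamma.
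\]
The matrix $\Gamma$ is symmetric, entrywise nonnegative, and zero on the diagonal blocks. Since $\Gamma\xi_l=\sum_{k\ne l}g^{kl}$, we get $S\xi_l=g$ for every $l$. Thus $S_0=S-gg^\top/\gamma$ annihilates $E$.

It suffices to prove that $S_0$ is positive definite on $E^\perp$. Indeed, $S$ is then positive semidefinite with kernel $V$, and for $Y\in\cY$,
\[
\ip{W'}{Y^*-Y}=\ip SY+\ip\Gamma{Y-Y^*}\ge0.
\]
Equality forces the range of $Y$ into $V$. Then $Y$ is block-constant, equals $1$ on the diagonal blocks, and its $r$ block values sum to zero in each column. The constraints $Y_{ij}\ge-1/(r-1)$ now give $Y=Y^*$.

\textbf{Reduction to the vertices of small margin.}
Let $y\in E^\perp$. Write $y=x+z'+z''$, with the three parts supported on $L$, $T\setminus L$ and $T^c$, and put $z=z'+z''$. Then
\begin{equation}\label{eq:zDz}
z^\top Dz\ge\tfrac12N^{2/3}\|z'\|^2+cN\|z''\|^2.
\end{equation}
Let $f$ be $g$ or one of the $g^{kl}$. There is $\bar f\in E$ such that the entries of $f-\bar f$ are $O(N)$ on $U$ and $O(N^{9/10})$ off $U$. Since $f^\top y=(f-\bar f)^\top y$, the Cauchy--Schwarz inequality gives
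\[
(f^\top y)^2\le CN^2\big(|L|\|x\|^2+|T|\|z'\|^2+\theta^2n\|z''\|^2\big).
\]
Divide by $\theta nN/2$, and use (R2), \eqref{eq:T} and $\theta\ge N^{-1/20}$. We obtain
\[
|y^\top\Gamma y|+(g^\top y)^2/\gamma\le o(1)\|x\|^2+CN^{1/4}\|z'\|^2+C\theta N\|z''\|^2=o(1)\big(\|x\|^2+z^\top Dz\big).
\]
Block-constant matrices annihilate $y$, so $y^\top W'y\le y^\top Xy$. By (R2), (R1) and \eqref{eq:zDz}, the terms $x^\top Xx$, $x^\top Xz'$ and $z^\top Xz$ are also $o(1)(\|x\|^2+z^\top Dz)$. Thus, for some positive $\zeta_n\to0$,
\[
y^\top S_0y\ge\sum_{i\in L}(d_i-\zeta_n)x_i^2+(1-\zeta_n)z^\top Dz-2x^\top Xz''.
\]
Completing the square in $z''$ yields
\begin{equation}\label{eq:schur}
y^\top S_0y\ge\sum_{i\in L}(d_i-\zeta_n)x_i^2-\frac1{1-2\zeta_n}\sum_{j\notin T}\frac{(Xx)_j^2}{d_j}+\zeta_nz^\top Dz.
\end{equation}

For each $i\in L$, choose $l(i)$ with $M_{il(i)}\le N^{2/3}$, and among such indices take one with $M'_{il(i)}=d_i$ if possible. If this is not possible, then $d_i\ge N^{2/3}-O(1)$. In either case the hypothesis gives $d_i\ge\bar\kappa_{k(i)l(i)}+\delta$, or $d_i\ge\kappa_{k(i)l(i)}+\delta$ in its second form. By (R3) and (R4),
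\begin{equation}\label{eq:gram}
\sum_{j\in C_m}(Xx)_j^2=\sum_{i\in L}v_{k(i)l(i)m}\,x_i^2+o(N)\|x\|^2.
\end{equation}

\textbf{Choice of $U$.}
For the first assertion take $U=T$. By \eqref{eq:d}, $d_j\sim\nu_{k(j)}$ off $T$. Then \eqref{eq:schur} and \eqref{eq:gram} give
\begin{equation}\label{eq:pd}
y^\top S_0y\ge(\delta-o(1))\|x\|^2+\zeta_nz^\top Dz,
\end{equation}
which is positive for $y\ne0$. This also proves the second assertion when $r=2$.

In the sparse case, let $U$ consist of $T$ and all neighbors of $L_0$. By (R5) and \eqref{eq:sparse}, $|U|\le|T|+Cn\sqrt p=o(n)$. Now $d_j\sim\mu_{k(j)}$ on $U\setminus T$, so \eqref{eq:gram} gives
\[
\sum_{j\notin T}\frac{(Xx)_j^2}{d_j}\le\sum_{i\in L}\big(\kappa_{k(i)l(i)}+o(1)\big)x_i^2+\frac CN\sum_{j\notin U}(Xx)_j^2.
\]
No edge joins $L_0$ to $U^c$, so $\|X_{L_0,U^c}\|_F^2\le|L_0|nw^2p^2\le CN\sqrt p$. With (R1), this bounds the last term by
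\[
C\sqrt p\,\|x\|^2+C\sum_{i\in L\setminus L_0}x_i^2.
\]
For $i\in L\setminus L_0$ we have $d_i\ge\frac14\log(1/p)-O(1)\to\infty$, which absorbs the constant $C$. So \eqref{eq:pd} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Success of \eqref{eq:U} implies success of \eqref{eq:K}. By Lemma~\ref{lem:dual} with $H=0$, program \eqref{eq:U} succeeds if $A$ is regular and all margins exceed a certain constant. If $N/\log n\to\infty$, Lemma~\ref{lem:regular} gives both with probability $1-o(1)$. If $N=O(\log n)$ and $\Lambda=O(1)$, Lemmas~\ref{lem:regular} and~\ref{lem:tail}(b) give
\begin{equation}\label{eq:upper}
\PP\{\eqref{eq:U}\text{ fails}\}\le o(\Lambda)+\sum_{k\ne l}K_kF_{kl}(C)=O(\Lambda).
\end{equation}
This tends to zero when $\Lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $\Lambda$ is bounded below, $I\le\log n+O(1)$, and so $N=O(\log n)$. Let $k=r-1$ and $l=r$. By Lemma~\ref{lem:tail}, both $K_kF_{kl}(-B-1)$ and $K_lF_{lk}(-B-1)$ are at least $c\Lambda$. Apply Lemma~\ref{lem:poisson} to each of the two ordered pairs and to both together. Inclusion--exclusion gives
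\[
\PP\{\uM_{kl}\le-B-1,\ \uM_{lk}\le-B-1\}\ge(1-e^{-c\Lambda})^2-o(1).
\]
On this event, exchange the vertices $i\in C_k$ and $j\in C_l$ that attain the two minima. The sizes are preserved, and the log-likelihood changes by $-M_{il}-M_{jk}-2W_{ij}\ge2$. So ML with the known sizes returns a wrong partition. Under the uniform prior, no estimator has a smaller error probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Uniformly in $t\in[0,1]$, we have $\psi(t)=-f_n(t)\log n/n+O(\log^2n/n^2)$. By Lemma~\ref{lem:tail}(a), $I=\eta_n\log n+o(1)$. Hence $\Lambda\asymp n^{1-\eta_n}/\sqrt{\log n}$, and Theorems~\ref{thm:suff} and~\ref{thm:conv} apply.
\end{proof}

\subsection{Proofs for Section~\ref{sec:error}: Error probability}

We next show that $\kappa_{kl}$ cannot be lowered. Consider symmetric matrices $\Delta$ with zero diagonal whose entries between distinct clusters are nonnegative if $r\ge3$. Call such a matrix a \emph{direction} if its quadratic form is positive definite on $V^\perp$. For equal sizes, call it a \emph{balanced direction} if its quadratic form is positive definite on $E^\perp$ and $\Delta\one\in V$.

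The matrix $Y^*$ is positive definite on $V$ and annihilates $V^\perp$. Taking a Schur complement shows that $Y^*+\zeta\Delta\in\cY$ for small $\zeta>0$ whenever $\Delta$ is a direction. For $r=2$, the entrywise constraints follow from the other two. The same conclusion holds for a balanced direction with $\Delta\one=0$, by the same argument on $\one^\perp=V\oplus E^\perp$.

\begin{lemma}\label{lem:primal}
Assume \eqref{eq:H} and $N=O(\log n)$. Let $A$ be regular, and let $i\in C_k$ have $M_{il}\le N^{2/3}$. Then there is a direction $\Delta$ with
\[
\ip W\Delta=\kappa_{kl}-M_{il}+o(1),\qquad \ip\bJ\Delta=K_l-K_k+o(n).
\]
If the sizes are equal, there is also a balanced direction $\Delta'$ with
\[
\ip W{\Delta'}=\kappa_{kl}-M_{il}+o(1),\qquad \|2\Delta'\one-(\xi_l-\xi_k)\|_\infty=o(1).
\]
\end{lemma}

\begin{proof}
Let $u=e_i+\tilde u$, where $e_i$ is the $i$th coordinate vector, $\tilde u$ vanishes on $T$, and for $j\notin T$,
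\[
\tilde u_j=\begin{cases}X_{ij}/\mu_{k(j)}&\text{if }r=2,\\ wA_{ij}/\mu_{k(j)}&\text{in the sparse case.}\end{cases}
\]
In the sparse case $u\ge0$, and the two formulas differ by a vector of squared norm $O(nw^2p^2/N^2)=o(1/N)$. By (R2) and (R3), in both cases
\begin{equation}\label{eq:u}
\|\tilde u\|^2=O(1/N),\qquad (X\tilde u)_i=\kappa_{kl}+o(1),\qquad \sum_j\tilde u_j^2M_j=\kappa_{kl}+o(1).
\end{equation}
We also claim that
\begin{equation}\label{eq:sums}
|\xi_m^\top u|=o(\sqrt{n/N})\qquad\text{for all }m.
\end{equation}
For $r=2$, this follows from
$|\sum_{j\in C_m\setminus T}X_{ij}|\le|(X\xi_m)_i|+\sqrt n\|X_{L,T}\|_F=O(N+\sqrt n)$.
In the sparse case, $\|\tilde u\|_1\le\sqrt{\deg(i)}\,\|\tilde u\|=O(\sqrt{np/N})$.

By \eqref{eq:sums}, $u^\top(\EE W)u=o(1)$. By (R1), $\tilde u^\top X\tilde u=O(N^{-1/2})$. Hence $u^\top Wu=2\kappa_{kl}+o(1)$.

Set $l(i)=l$, and for $j\ne i$ let $l(j)$ attain $M_j$. Put $G=uu^\top+n^{-2}\bI$. Let $Z$ be the matrix whose $j$th row is $G_{jj}(\xi_{l(j)}-\xi_{k(j)})^\top$, and define
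\[
\Delta=G+\tfrac12(Z+Z^\top).
\]
Its diagonal is zero. Since $Z$ annihilates $V^\perp$, its quadratic form equals that of $G$ there. If $r\ge3$, its entries between distinct clusters are nonnegative. So $\Delta$ is a direction. By \eqref{eq:u} and \eqref{eq:sums},
\begin{align*}
\ip W\Delta&=u^\top Wu-\sum_jG_{jj}M_{jl(j)}=\kappa_{kl}-M_{il}+o(1),\\
\ip\bJ\Delta&=\one^\top G\one+\sum_jG_{jj}(K_{l(j)}-K_{k(j)})=K_l-K_k+o(n).
\end{align*}

Now let all sizes equal $K$. Put
\[
f=\frac{\one^\top G\one}{Kn}\one-\frac2KG\one.
\]
Let $Z'$ have $j$th row $f_j\xi_{l(j)}^\top$, and set $\Delta'=\Delta+\frac12(Z'+Z'^\top)$. This changes neither the diagonal nor the quadratic form on $E^\perp$. Since $\|u\|_1=O(\sqrt{n/N})$, \eqref{eq:sums} gives $\|f\|_1=o(1/N)$. Hence $\ip W{Z'}=o(1)$ by (R1).

Using $Z\one=0$ and $Z'\one=Kf$, we find
\[
2\Delta'\one=\frac{\one^\top G\one}n\one+\sum_jG_{jj}(\xi_{l(j)}-\xi_{k(j)})+\sum_jf_j\xi_{l(j)}.
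\]
This vector lies in $E$, and it equals $\xi_l-\xi_k+o(1)$ entrywise. It lies in $V$ because $\one^\top\Delta'\one=\one^\top G\one+K\one^\top f=0$.

It remains to check the signs when $r\ge3$. For this it suffices that $G_{jj}+f_j\ge0$ for all $j$. We have
\[
G_{jj}+f_j\ge u_j\big(u_j-2\cdot\one^\top u/K\big)+n^{-2}(1-2/K).
\]
Every nonzero $u_j$ is at least $c/\sqrt{nN}$ by \eqref{eq:sparse}, whereas $\one^\top u/K=o(1/\sqrt{nN})$ by \eqref{eq:sums}. So the right side is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If a margin is negative, moving that vertex improves the likelihood, and $Y^*$ is optimal neither for ML nor for \eqref{eq:U}. By Lemmas~\ref{lem:tail} and~\ref{lem:poisson}, this has probability at least $(1-o(1))(1-e^{-c\Lambda})$. When $\Lambda\to\infty$ we also have $\lambda(\pm\delta)\to\infty$, and all assertions follow.

Let $\Lambda=O(1)$. Success of \eqref{eq:U} implies success of ML, so \eqref{eq:upper} completes (i). For (ii), $A$ is regular outside an event of probability $o(\Lambda)$. For regular $A$, the first implication is Lemma~\ref{lem:dual} with $H=0$. For the second, Lemma~\ref{lem:primal} gives a direction with $\ip W\Delta\ge\delta-o(1)>0$. The probability bounds follow from Lemma~\ref{lem:poisson}, since $\lambda(\pm\delta)\asymp\Lambda$.
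\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Let $K=n/r$. The function minimized in \eqref{eq:I} has derivative $\psi'(1/2)=O(N/n)$ at $1/2$, so $t_{kl}\to1/2$.

(a) The law $P_t$ is Bernoulli with mean $\sim p^tq^{1-t}$, and $\mu_m=K(p-q)w$. Hence
\[
\kappa_{kl}\sim\frac{Kw^2(2\sqrt{pq}+(r-2)q)}{K(p-q)w}\sim ws,\qquad \sigma_{kl}^2\sim\frac{2w^2\sqrt{ab}\log n}r.
\]
Here $M_{il}=w(e(i,C_k)-e(i,C_l))+w_0$, with $w_0\to0$ and $w\to\log(a/b)$. For small $\delta$ we therefore have $[\kappa_{kl}\pm\delta]=w\lfloor s\rfloor+o(1)$. Also $I=(\sqrt{a_n}-\sqrt{b_n})^2\log n/r+o(1)$. Now \eqref{eq:local} gives $\lambda(\pm\delta)\sim\lambda$.

(b) Since $w^2q(1-q)=\mathrm{Var}_Q\,\omega\le CN/n$, we have $\|\omega\|_\infty\le|w|\to0$. Thus $\EE_{P_t}\omega^2\sim\EE_Q[\omega(e^\omega-1)]=N/n$. It follows that $v_{klm}\sim\mu_m=N/r$, so $\kappa_{kl}\to r$ and $\sigma_{kl}^2\sim2N/r$. Lemma~\ref{lem:tail}(c) gives $\lambda(\pm\delta)\sim e^{\pm\delta/2}\lambda$. Let $\delta\to0$.
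\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Since $\Lambda\asymp1$, we have $N\asymp\log n$. The product formula is Lemma~\ref{lem:poisson}. For distinct $k,l\in\cK$ we have $I_{kl}=I+o(1)$, so $K_kF_{kl}(x)\asymp e^{t_{kl}x}$ for $|x|\le\sqrt N$. Hence these $\uM_{kl}$ are bounded in probability.

Suppose the sizes are separated and $\{k,l\}\ne\cK$. Then the sizes of this pair, in decreasing order, are at least $K_{r-1},K_r$, and one is larger by at least $\rho n$. Since $-\psi\ge cN/n$ on $[c,1-c]$, we get $I_{kl}\ge I+cN$. By \eqref{eq:tilt}, $\uM_{kl}>N^{2/3}$ with probability $1-o(1)$.

It therefore suffices to prove both implications, for each fixed $C_3$, on the following event: $A$ is regular, $|\uM_{kl}|\le C_3$ for pairs in $\cK$, and $\uM_{kl}>N^{2/3}$ for all other pairs.

\textbf{Case 1: $\Xi>\delta$.}
The arc weights $\uM_{kl}-\kappa_{kl}-\delta/r$ have no negative cycle. The shortest-path distances $\chi_k$ from a fixed node are bounded and satisfy
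\[
\uM_{kl}+\chi_k-\chi_l\ge\kappa_{kl}+\delta/r\qquad(k\ne l\in\cK).
\]
For equal sizes $K$, put $H_{ij}=(\chi_{k(i)}+\chi_{k(j)})/K$. For separated sizes, put
\[
H=\frac{\chi_{r-1}-\chi_r}{K_{r-1}-K_r}\,\bJ.
\]
In both cases, adding $H$ to $W$ adds $\chi_k-\chi_l$ to $M_{il}$ for $i\in C_k$ and $k,l\in\cK$. It changes all other margins by $O(1)$. By Lemma~\ref{lem:dual}, $Y^*$ uniquely maximizes $\ip{W+H}Y$ over $\cY$. Moreover, $\ip HY$ is constant on the feasible set of \eqref{eq:K}. For equal sizes this is because $\ip\bJ Y=0$ and $Y\succeq0$ imply $Y\one=0$. So \eqref{eq:K} succeeds.

\textbf{Case 2: $\Xi<-\delta$.}
For each arc $(k,l)$, apply Lemma~\ref{lem:primal} to a vertex attaining $\uM_{kl}$. Let $\Delta_{kl}$ be the resulting balanced direction for equal sizes, and the resulting direction for separated sizes. Define a linear map $\Phi$ into the zero-sum subspace of $\mathbb R^{\cK}$ by
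\[
2\Delta\one=\sum_m\Phi(\Delta)_m\xi_m\quad\text{(equal)},\qquad
\Phi(\Delta)=\frac{\ip\bJ\Delta}{K_{r-1}-K_r}(e_{r-1}-e_r)\quad\text{(separated)}.
\]
Then $\Phi(\Delta_{kl})=e_l-e_k+o(1)$.

Let $\Delta_0$ be the sum of the $\Delta_{kl}$ around a cycle of weight $\Xi$. Then $\ip W{\Delta_0}\ge\delta-o(1)$ and $\Phi(\Delta_0)=o(1)$. The convex hull of the vectors $\Phi(\Delta_{kl})$ contains a fixed neighborhood of zero in the zero-sum subspace. So there are nonnegative $c_{kl}=o(1)$ for which $\Delta=\Delta_0+\sum c_{kl}\Delta_{kl}$ has $\Phi(\Delta)=0$. This means $\Delta\one=0$ for equal sizes and $\ip\bJ\Delta=0$ for separated sizes. Hence $Y^*+\zeta\Delta$ is feasible for \eqref{eq:K} when $\zeta>0$ is small. Each $\ip W{\Delta_{kl}}$ is bounded, so $\ip W\Delta\ge\delta-o(1)>0$, and $Y^*$ is not optimal.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cbm}: Binary censored block model}

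\begin{proof}[Proof of Theorem~\ref{thm:cbm}]
Conjugation by a diagonal sign matrix preserves both optimization problems. So neither failure probability depends on $\sigma^*$, and we may take the two sizes to differ by at most one.

Here $\psi(t)=\psi(1-t)$, so $t_{kl}=1/2$ and $I=-(n-1)\psi(1/2)=\eta_n\log n+o(1)$. Also
\[
\mu_1=\mu_2=np(1-2\epsilon)w,\qquad \sigma_{kl}^2\sim v_{kl1}+v_{kl2}\sim2npw^2\sqrt{\epsilon(1-\epsilon)}.
\]
Hence $\kappa_{kl}\to ws$. The margins lie in $w\mathbb Z$, and \eqref{eq:local} gives $nF_{kl}(wj)\sim e^{wj/2}\lambda_0$ for each fixed integer $j$.

For small $\delta$, it follows that $\lambda(\delta)\sim R(\epsilon)\lambda_0$. If $s$ is not an integer, then also $\lambda(-\delta)\sim R(\epsilon)\lambda_0$, and Theorem~\ref{thm:exact} gives the second assertion. ML fails whenever some margin is at most zero, which by Lemma~\ref{lem:poisson} has probability $\sim1-e^{-\lambda_0}$. The first assertion follows from Theorem~\ref{thm:exact} and the inequality $1-e^{-R\lambda}\le R(1-e^{-\lambda})$ for $R\ge1$.

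Finally, let $\eta_n\to\eta>1$. Flipping a given set of $m$ vertices affects $m(n-m)$ pairs. By the Chernoff bound, the likelihood fails to decrease with probability at most $\exp(m(n-m)\psi(1/2))$. The sum over sets with $2\le m\le n/\sqrt{\log n}$ is at most
\[
\sum_{m\ge2}n^{(1-\eta+o(1))m}=n^{2(1-\eta)+o(1)}=o(\lambda_0).
\]
The sum over the remaining sets with $2\le m\le n/2$ is at most $2^ne^{-cn\sqrt{\log n}}$. So $\PP\{\text{ML fails}\}\sim\lambda_0$, and the ratio tends to $R(\epsilon)$.
\end{proof}

\end{document}
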